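# A Short Proof of the Theorem on Polymatroid-Based Capacitated Packing of Branchings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matsuoka and Szigeti (2017) characterized when a directed graph with integral capacities and demands has a packing of branchings based on a given integral polymatroid, where each demand may be split among several branchings. They also showed that, given a rank oracle, such a packing can be found in strongly polynomial time.

We give a short proof of both statements in their full generality. The branchings of each element are grown with nested vertex sets, so that one counter per vertex and element suffices. Correctness then follows from one uncrossing of a single submodular function. The running time bound follows because polynomially many slacks never increase. The only theorem we invoke is that submodular functions can be minimized in strongly polynomial time.

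## 1 Introduction

Throughout, $D=(V,A)$ is a directed graph with $V\neq\emptyset$, possibly with parallel arcs. An arc $uv$ *enters* $X\subseteq V$ if $u\notin X$ and $v\in X$, and $\Delta^-(X)$ is the set of such arcs. For $R\subseteq V$, an *$R$-branching* is an acyclic subgraph of $D$ containing $R$ in which the vertices of $R$ have in-degree 0 and all other vertices have in-degree 1. It need not be spanning. It is an *arborescence* if $|R|=1$. For a vector $z$ and a set $Q$ of indices, $z(Q)$ stands for $\sum_{q\in Q}z(q)$. We drop the braces of singletons.

The subject begins with the following result.

**Theorem 1** (Edmonds [2]). *For $R_1,\dots,R_p\subseteq V$, the graph $D$ contains arc-disjoint spanning $R_i$-branchings $(i=1,\dots,p)$ exactly when every nonempty $X\subseteq V$ is entered by at least $|\{i\mid R_i\cap X=\emptyset\}|$ arcs.*

Lovász [6] gave a proof for arborescences that adds one arc at a time and finds this arc inside a minimal tight set. When arcs have capacities and root sets have demands, such unit steps are too slow. Strongly polynomial algorithms for that case were given by Gabow and Manu [3] for arborescences, and by Schrijver [9, Theorem 53.9] and Lee and Leston Rey [5] for branchings.

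In another direction, Durand de Gevigney, Nguyen and Szigeti [1] placed a matroid on the roots and required the arborescences through each vertex to form a base. Matsuoka and Szigeti [7] united the two directions by means of polymatroids. Their main result is stated below as Theorems 3 and 4.

The algorithm of [7] adds a parallel element to the polymatroid at each step. Its analysis has to follow the ranks, spans and tight sets of a changing polymatroid. The proof given here avoids this by means of three observations.

1. *The ground set can stay fixed.* We number the branchings of an element $s$ and let every vertex join them in that order. A counter $x_v(s)$ then tells which of them contain $v$.
2. *The cut condition is a lower bound on one submodular function*, whose ground set consists of the vertices and the elements together. A step lowers this function by a constant on an explicit family of sets and changes no other value (Lemma 2). This replaces the case analyses of [7, Lemmas 1 and 2].
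3. *The obstacles to a step come from a fixed short list.* A step either brings a counter to a value that has already occurred, or exhausts one of polynomially many slacks forever (Lemma 6). This replaces both counts of tight sets in [7, Theorem 12, Lemma 6 and Claims 8–12].

Several ingredients come from earlier work. The choice of a minimal tight set in Lemma 4 is that of Lovász [6], and the set $Y$ in the same lemma is a vector form of the domination used in [1, 7]. Taking long steps follows [9, 7]. In particular, the four terms of our step length correspond to those in [7], where one kind of step is likewise charged to the other three. Describing a state by counters through in-order delivery is a device used in broadcast scheduling by Sinha, Paschos, Li and Modiano [10]. In their time-slotted model it can lose throughput when the graph has directed cycles. For packing it turns out to lose nothing.

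We rely on one external result, and only for the running time. A set function $g$ is *submodular* if $g(P)+g(Q)\ge g(P\cap Q)+g(P\cup Q)$ for all $P,Q$. Equivalently, for each $z$, the increment $g(P\cup z)-g(P)$ does not increase as $P\not\ni z$ grows.

**Theorem 2** (Iwata–Fleischer–Fujishige [4], Schrijver [8]). *The minimum of a submodular function given by a value oracle can be computed in strongly polynomial time.*

Section 2 states the problem and the theorems of [7]. Section 3 presents the algorithm and proves them. Section 4 records two by-products.

## 2 Problem setting

**Definition 1.** *An* integral polymatroid *$(S,r)$ consists of a finite set $S$ and a nondecreasing submodular function $r:2^S\to\mathbb Z_{\ge0}$ with $r(\emptyset)=0$. We put*
$$\mathrm P(r):=\{z\in\mathbb R_{\ge0}^S\mid z(T)\le r(T)\text{ for all }T\subseteq S\},\qquad \mathrm B(r):=\{z\in \mathrm P(r)\mid z(S)=r(S)\}.$$

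We assume that $S$ is disjoint from $V$ and that $r$ is given by a value oracle. We write $k:=r(S)$.

**Problem 1** ([7, Problem 8]). *The input consists of $D$, capacities $c:A\to\mathbb Z_{\ge0}$, an integral polymatroid $(S,r)$, demands $d:S\to\mathbb Z_{\ge0}$ and root sets $\pi:S\to2^V$. The task is to find, for each $s\in S$, a family of $\pi(s)$-branchings $B^{s,j}$ with positive integer multiplicities $\lambda^{s,j}$ satisfying*

- *(b1) $\sum_j\lambda^{s,j}=d(s)$ for every $s\in S$,*
- *(b2) $\sum\{\lambda^{s,j}\mid a\in A(B^{s,j})\}\le c(a)$ for every $a\in A$,*
- *(b3) $\lambda^v\in\mathrm B(r)$ for every $v\in V$, where $\lambda^v(s):=\sum_j\{\lambda^{s,j}\mid v\in V(B^{s,j})\}$.*

For $X\subseteq V$, let $\pi^\dagger(X):=\{s\in S\mid\pi(s)\cap X\ne\emptyset\}$. For $v\in V$, let $K^v(s):=d(s)$ if $v\in\pi(s)$, and $K^v(s):=0$ otherwise.

**Theorem 3** (Matsuoka–Szigeti [7, Theorem 10]). *An instance of Problem 1 is solvable if and only if*
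$$K^v\in\mathrm P(r)\quad\text{for all }v\in V,\tag{1}$$
$$c(\Delta^-(X))+r(T)+d(\pi^\dagger(X)\setminus T)\ge k\quad\text{for all }\emptyset\ne X\subseteq V,\ T\subseteq\pi^\dagger(X).\tag{2}$$

**Theorem 4** (Matsuoka–Szigeti [7, Theorem 14]). *There is a strongly polynomial time algorithm that finds a solution of Problem 1 or reports that none exists.*

When every $\pi(s)$ is a singleton, Problem 1 is the splittable arborescence packing problem [7, Problem 5], so that problem is covered as well.

## 3 Strongly polynomial time algorithm

### 3.1 The algorithm

A *state* consists of counters $x_v\in\mathbb Z_{\ge0}^S$ for $v\in V$ and residual capacities $y\in\mathbb Z_{\ge0}^A$. One may think of $v$ as lying in the first $x_v(s)$ of the $d(s)$ branchings of $s$. For $X\subseteq V$, let $x_X(s):=\max_{v\in X}x_v(s)$, with $x_\emptyset:=0$. A state defines a function on the subsets of $V\cup S$:
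$$f(X\cup T):=y(\Delta^-(X))+r(T)+x_X(S\setminus T)\qquad(X\subseteq V,\ T\subseteq S).\tag{3}$$
The state is *feasible* if

- (f1) $x_v\in\mathrm P(r)$ for all $v\in V$,
- (f2) $f(Z)\ge k$ for all $Z\subseteq V\cup S$ that meet $V$.

A *candidate* is a pair $(a,s)$ with $a=uv\in A$, $s\in S$ and $x_u(s)>x_v(s)$. For a given candidate, put
$$H:=\{s\}\cup\{w\in V\mid x_w(s)>x_v(s)\},\qquad \gamma:=\min_{w\in H\cap V}\big(x_w(s)-x_v(s)\big).$$
Note that $u\in H$ and $0<\gamma\le x_u(s)-x_v(s)$. A set $Z\subseteq V\cup S$ is *exposed* (for this candidate) if $v\in Z$, $u\notin Z$ and $Z\cap H\ne\emptyset$. A *push* of $(a,s)$ by an amount $\varepsilon$, where $0<\varepsilon\le\min\{\gamma,y(a)\}$, raises $x_v(s)$ by $\varepsilon$ and lowers $y(a)$ by $\varepsilon$.

The *slacks* of a state are the numbers $y(a)$ for $a\in A$, together with
$$\begin{aligned}
\kappa(v,s)&:=\min\{r(T)-x_v(T)\mid s\in T\subseteq S\} &&(v\in V,\ s\in S),\\
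\sigma(a,z)&:=\min\{f(Z)-k\mid \{v,z\}\subseteq Z\subseteq (V\cup S)\setminus u\} &&(a=uv\in A,\ z\in V\cup S),
\end{aligned}$$
where an empty minimum is $+\infty$. The number of slacks is
$$N:=|A|+|V||S|+|A|(|V|+|S|).$$
The *step length* of a candidate $(a,s)$ with $a=uv$ is
$$\mu(a,s):=\min\Big\{\gamma,\ y(a),\ \kappa(v,s),\ \min_{z\in H}\sigma(a,z)\Big\}.\tag{4}$$

> **Algorithm.**
>
> *Input:* An instance of Problem 1 satisfying (1) and (2).
>
> 1. Set $y:=c$ and $x_v:=K^v$ for all $v\in V$.
> 2. While some candidate $(a,s)$ has $\mu(a,s)>0$, choose any such candidate and push it by $\mu(a,s)$.
> 3. For each $s\in S$, let $0=t_0<t_1<\dots<t_p=d(s)$ be the *levels* of $s$, that is, $0$, $d(s)$ and all values ever taken by the counters $x_v(s)$, $v\in V$. For $j=1,\dots,p$, output the following graph $B^{s,j}$ with multiplicity $\lambda^{s,j}:=t_j-t_{j-1}$. Its vertices are those $v$ with $x_v(s)\ge t_j$ in the final state. Its arcs are those $a=uv$ for which a push of $(a,s)$ raised $x_v(s)$ from below $t_j$ to at least $t_j$.

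No level of $s$ exceeds $d(s)$, because a push raises $x_v(s)$ to at most $x_u(s)$.

### 3.2 Preliminaries

The next two lemmas hold for every state, feasible or not.

**Lemma 1.** *The function $f$ is submodular.*

*Proof.* The first term of (3) is a cut function with nonnegative capacities, so it is submodular, as is the second. The third is $\sum_{s\in S}\varphi_s$, where $\varphi_s(Z):=x_{Z\cap V}(s)$ if $s\notin Z$, and $\varphi_s(Z):=0$ otherwise. For $z\notin Z$,
$$\varphi_s(Z\cup z)-\varphi_s(Z)=\begin{cases}-x_{Z\cap V}(s)&\text{if }z=s,\\ \max\{0,\ x_z(s)-x_{Z\cap V}(s)\}&\text{if }z\in V\text{ and }s\notin Z,\\ 0&\text{otherwise.}\end{cases}$$
For fixed $z$, this does not increase as $Z$ grows. □

**Lemma 2.** *A push by $\varepsilon$ lowers $f(Z)$ by $\varepsilon$ if $Z$ is exposed, and leaves $f(Z)$ unchanged otherwise.*

*Proof.* Let the candidate be $(uv,s)$ and let $X:=Z\cap V$. If $v\notin Z$, nothing changes, so let $v\in Z$.

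If $Z$ misses $H$, then $u,s\notin Z$ and $x_X(s)=x_v(s)$. The first term of (3) falls by $\varepsilon$ and the third rises by $\varepsilon$.

If $Z$ meets $H$, then $s\in Z$ or $x_X(s)\ge x_v(s)+\gamma$, so the third term is unchanged. The first term falls by $\varepsilon$ if $u\notin Z$ and is unchanged if $u\in Z$. □

### 3.3 Correctness of the algorithm

**Lemma 3.** *The initial state is feasible if and only if (1) and (2) hold. Each push in Step 2 preserves feasibility.*

*Proof.* Initially, (f1) is (1), and $f(X\cup T)=c(\Delta^-(X))+r(T)+d(\pi^\dagger(X)\setminus T)$. Replacing $T$ by $T\cap\pi^\dagger(X)$ does not increase this value, so (f2) is equivalent to (2).

A push by $\mu=\mu(a,s)$ preserves (f1) since $\mu\le\kappa(v,s)$. An exposed set $Z$ contains some $z\in H$, so $f(Z)-k\ge\sigma(a,z)\ge\mu$. By Lemma 2, (f2) is preserved too. □

The next lemma says that the algorithm cannot get stuck.

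**Lemma 4.** *If a feasible state has a vertex $w$ with $x_w(S)<k$, then some candidate has positive step length.*

*Proof.* Call $Z\subseteq V\cup S$ *critical* if $f(Z)=k$ and $Z$ contains a vertex $w$ with
$$y(\Delta^-(Z\cap V))+x_w(S)<k.\tag{5}$$
By assumption, $V\cup S$ is critical. Fix an inclusionwise minimal critical set $Z$ and a vertex $w\in Z$ satisfying (5). Let $X:=Z\cap V$.

**Claim 1.** *There is a candidate $(a,s)$ with $a=uv$ such that $u,v\in X$, $y(a)>0$ and $\kappa(v,s)>0$.*

*Proof.* Let $T\subseteq S$ be inclusionwise maximal with $x_w(T)=r(T)$, and put
$$Y:=\{v\in X\mid x_v(s)\le x_w(s)\text{ for all }s\in S\setminus T\}.$$
Then $w\in Y$, and $x_Y$ agrees with $x_w$ on $S\setminus T$. By (f2) and (5),
$$y(\Delta^-(Y))+x_w(S)=f(Y\cup T)\ge k>y(\Delta^-(X))+x_w(S).$$
Hence some arc $a=uv$ with $y(a)>0$ enters $Y$ but not $X$. Since $u\in X\setminus Y$ and $v\in Y$, some $s\in S\setminus T$ satisfies $x_u(s)>x_w(s)\ge x_v(s)$. Thus $(a,s)$ is a candidate.

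Suppose that $\kappa(v,s)=0$, say $x_v(U)=r(U)$ with $s\in U\subseteq S$. The submodularity of $r$, (f1) and $v\in Y$ give, in this order,
$$r(T\cup U)\le r(T)+r(U)-r(T\cap U)\le x_w(T)+x_v(U\setminus T)\le x_w(T\cup U).$$
By (f1) for $w$, equality holds. As $s\in U\setminus T$, this contradicts the maximality of $T$. □

**Claim 2.** *The candidate of Claim 1 satisfies $\sigma(a,z)>0$ for all $z\in H$.*

*Proof.* Otherwise some exposed set $Z'$ has $f(Z')=k$. Let $f'$ be the function that would result from a push of $(a,s)$ by $\varepsilon:=\min\{\gamma,y(a)\}>0$. The sets $Z$ and $Z\cup Z'$ contain $u$, so they are not exposed. By Lemmas 1 and 2 and (f2),
$$f'(Z\cap Z')\le f'(Z)+f'(Z')-f'(Z\cup Z')\le k+(k-\varepsilon)-k=k-\varepsilon.$$
On the other hand, $f(Z\cap Z')\ge k$, because $v\in Z\cap Z'$. By Lemma 2, the set $Z\cap Z'$ is therefore exposed and $f(Z\cap Z')=k$.

Write $Z\cap Z'=X'\cup T'$ with $X'\subseteq V$ and $T'\subseteq S$. We have
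$$x_v(T')\le r(T')\qquad\text{and}\qquad x_v(S\setminus T')\le x_{X'}(S\setminus T').$$
If $s\in T'$, the first inequality is strict because $\kappa(v,s)>0$. If $s\notin T'$, then $X'$ meets $H$, and the second is strict. Adding them gives
$$y(\Delta^-(X'))+x_v(S)<f(Z\cap Z')=k.$$
So $Z\cap Z'$ is critical. It does not contain $u$, which contradicts the minimality of $Z$. □

By the two claims, all four terms of (4) are positive. □

Step 2 terminates, since each push lowers the nonnegative integer $y(A)$. Lemma 6 will give a polynomial bound.

**Lemma 5.** *The output of Step 3 is a solution of Problem 1.*

*Proof.* Fix $s$ and $j$, and follow the set $\{v\mid x_v(s)\ge t_j\}$ through the run. It starts as $\pi(s)$ and never loses a vertex. It gains a vertex $v$ exactly when a push of some $(uv,s)$ raises $x_v(s)$ from below $t_j$ to at least $t_j$. At that moment $u$ is already in the set, since the new value of $x_v(s)$ is at most $x_u(s)$. Thus $B^{s,j}$ arises from $\pi(s)$ by repeatedly adding a new vertex with one arc from an old vertex. It is therefore a $\pi(s)$-branching.

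The three conditions follow by telescoping. First, $\sum_j\lambda^{s,j}=d(s)$, which is (b1).

Next, a push of $(a,s)$ from level $t$ to level $t+\mu$ puts $a$ into those $B^{s,j}$ with $t<t_j\le t+\mu$, and their multiplicities sum to $\mu$. The total use of $a$ is therefore $c(a)-y(a)\le c(a)$, with $y$ taken in the final state. This is (b2).

Finally, $\lambda^v$ equals the final vector $x_v$, which lies in $\mathrm B(r)$ by Lemmas 3 and 4. This is (b3). □

*Proof of Theorem 3.* Sufficiency is Lemma 5. For necessity we use the same count as [7]. Given a solution, we have $K^v\le\lambda^v\in\mathrm P(r)$, which gives (1). Now let $v\in X\subseteq V$ and $T\subseteq\pi^\dagger(X)$. If $s\notin\pi^\dagger(X)$, every $\pi(s)$-branching containing $v$ has an arc entering $X$. Hence, by (b1)–(b3),
$$k=\lambda^v(S\setminus\pi^\dagger(X))+\lambda^v(T)+\lambda^v(\pi^\dagger(X)\setminus T)\le c(\Delta^-(X))+r(T)+d(\pi^\dagger(X)\setminus T),$$
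which is (2). □

### 3.4 Complexity of the algorithm

**Lemma 6.** *The algorithm outputs at most $|S|+N$ branchings and performs at most $|V|(|S|+N)$ pushes.*

*Proof.* The slacks are nonnegative by Lemma 3. They never increase, since $y$ and $f$ never increase and the counters never decrease. Moreover, a push of $(a,s)$ by $\mu$ lowers each finite slack appearing in (4) by exactly $\mu$. This is clear for $y(a)$ and $\kappa(v,s)$. For $\sigma(a,z)$ with $z\in H$ it follows from Lemma 2, because all the sets in its definition are exposed.

So a push with $\mu<\gamma$ turns a positive slack into zero permanently, and there are at most $N$ such pushes. Each creates at most one new level. A push with $\mu=\gamma$ creates none, as it makes $x_v(s)$ equal to some other counter $x_w(s)$. Counting also the initial levels $d(s)$, there are at most $|S|+N$ pairs $(s,t)$ in which $t$ is a positive level of $s$. One branching is output for each pair.

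Each push brings a counter $x_v(s)$ to a positive level $t$. No triple $(v,s,t)$ occurs twice, because counters only increase. This gives the second bound. □

*Proof of Theorem 4.* By (3), a value of $f$ costs one oracle call and $O(|A|+|V||S|)$ additions and comparisons. The functions $f$ and $T\mapsto r(T)-x_v(T)$ are submodular. Minimizing a submodular function over $\{Z\mid P\subseteq Z\subseteq Q\}$ is a submodular minimization on $Q\setminus P$.

For each vertex $v$, we first minimize $r(T)-K^v(T)$ over $T\subseteq S$, and minimize the initial function $f$ over the sets containing $v$. By Lemma 3 this decides whether (1) and (2) hold. If they fail, Theorem 3 shows that there is no solution.

Otherwise we run the algorithm. An iteration of Step 2 computes all slacks by at most $N$ submodular minimizations on at most $|V|+|S|$ elements, and then evaluates (4) for at most $|A||S|$ candidates. Step 3 sorts the levels and scans the list of pushes once for each branching. All counters, residual capacities, values of $f$ and finite slacks in the run are integers between $0$ and $c(A)+r(S)+d(S)$. By Lemma 6 and Theorem 2, the running time is strongly polynomial. By Lemma 5, the output is a solution. □

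## 4 Concluding remarks

The proof gives two further facts. First, every solvable instance of Problem 1 has a solution with $V(B^{s,1})\supseteq V(B^{s,2})\supseteq\cdots$ for each $s\in S$, as Step 3 shows.

Second, integrality was used only to obtain integer multiplicities, to bound the size of the numbers, and for the first termination argument, which Lemma 6 supersedes. Theorem 3 and the bounds of Lemma 6 therefore hold for nonnegative real $c$, $d$ and $r$ if real multiplicities are allowed. Rational data give rational multiplicities, which is the variant noted in [7].

We have not tried to optimize the bounds. For spanning branchings without a polymatroid constraint, the algorithms of [3, 5] guarantee packings with fewer branchings.
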